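# The Partial Gromov-Wasserstein Metric by Direct Gluing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gromov-Wasserstein (GW) distance compares metric measure spaces (mm-spaces) of equal mass. Bai, Diaz Martin, Kothapalli, Du, Liu, and Kolouri extended it to arbitrary masses and proved that the resulting Partial Gromov-Wasserstein (PGW) distance is a metric. We give a one-page proof of their theorem for all values of the parameters. We apply the classical gluing formula directly to partial plans and control the mass penalty by a single factorization. No auxiliary points or optimal plans are needed. Separately, we examine a second formula for PGW in the same paper, which drops the marginal constraints. We show that it defines a different quantity, and that this quantity gives a metric exactly when the exponent satisfies $p\ge3$.

## 1 Introduction

Optimal transport (OT) compares two probability measures on a common space through their couplings. Its triangle inequality comes from gluing two couplings along their shared marginal [1, Lemma 7.6]. Two extensions of OT concern us here. Partial OT allows mass to remain unmatched [2, 3], and the GW distance allows the measures to live on different spaces [4, 5].

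These extensions were combined in [6], where the transported mass is prescribed, and in [7], where the marginals are penalized. Bai et al. [8] charge a quadratic penalty for unmatched mass and prove that this yields a metric. Their proof, in [8, Appendices C and D], has four stages:

1. Optimal partial plans are shown to exist.
2. Three points at infinite distance are adjoined to each space.
3. PGW is identified with a balanced problem on the enlarged spaces.
4. The cost of that problem can violate the triangle inequality, so the violating configurations are classified and shown to be null for a glued plan.

We know of no other proof. The recent work [9, Theorem 2.6] quotes the result from [8].

The arguments closest to ours concern neighboring distances. Raghvendra, Shirzadian, and Zhang [10, Theorem 2.1] trim two partial OT plans to the common part of their middle marginals; see also [3]. Gong, Nietert, and Goldfeld [11, Proposition 2.1] trim and then glue to obtain an approximate triangle inequality for GW with prescribed mass. Chhoa et al. [12, Lemma 3.9] prove a gluing lemma for another class of relaxed couplings. Thus gluing partial plans is not a new idea, and our distortion estimate is Mémoli's Minkowski argument [4], used as in [11]. Our observation is that the plans need neither enlarging nor trimming: for the unmodified gluing formula, the slack in the quadratic penalty factors into non-negative terms.

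**Contributions.**

- **A short proof of the metric property.** We prove the theorem of [8] for all $\lambda>0$, all $1\le p,q<\infty$, and all compact mm-spaces of finite mass. Appendix B contains the entire proof. It uses only disintegration, the Radon-Nikodym theorem, and Minkowski's inequality.
- **The role of the marginal constraints.** We give a two-point counterexample to the assertion [8, Proposition 3.2] that these constraints do not affect the value of the problem. We also determine when the unconstrained problem gives a metric. This part is not used in the short proof.

## 2 Background

We first fix notation for transportation plans, and then recall the GW problem.

### 2.1 Transportation Plans and Partial Transportation Plans

All underlying spaces are non-empty compact metric spaces. Let $\mathcal M_+(X)$ be the set of finite non-negative Borel measures on $X$, and write $|\mu|=\mu(X)$ and $\mu^{\otimes2}=\mu\otimes\mu$. The marginals of $\gamma\in\mathcal M_+(X\times Y)$ are $\gamma_1$ and $\gamma_2$. The sets of plans and of partial plans are
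$$\Gamma(\mu,\nu)=\{\gamma:\gamma_1=\mu,\ \gamma_2=\nu\},\qquad \Gamma_\le(\mu,\nu)=\{\gamma:\gamma_1\le\mu,\ \gamma_2\le\nu\}.$$

**Proposition 2.1** (Disintegration [13, Theorem 5.3.1]). *For each $\alpha\in\mathcal M_+(X\times Y)$ there is a Borel family $(a_y)_{y\in Y}$ of probability measures on $X$ such that $d\alpha(x,y)=da_y(x)\,d\alpha_2(y)$.*

### 2.2 The Gromov-Wasserstein (GW) Problem

An mm-space is a triple $\mathbb X=(X,d_X,\mu)$ with $\mu\in\mathcal M_+(X)$. Throughout, $\mathbb Y=(Y,d_Y,\nu)$ and $\mathbb Z=(Z,d_Z,\sigma)$ are two more mm-spaces. For $1\le p,q<\infty$, the *distortion* of $\gamma\in\mathcal M_+(X\times Y)$ is
$$D(\gamma)=\left(\iint|d_X^q(x,x')-d_Y^q(y,y')|^p\,d\gamma(x,y)\,d\gamma(x',y')\right)^{1/p}.$$
When $|\mu|=|\nu|$, set
$$GW_q^p(\mathbb X,\mathbb Y)=\inf_{\gamma\in\Gamma(\mu,\nu)}D(\gamma)^p .$$
Following [8, Appendix D.1], we write $\mathbb X\sim\mathbb Y$ if $|\mu|=|\nu|$ and $GW_q^p(\mathbb X,\mathbb Y)=0$.

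**Remark 2.2.** For fully supported measures, $\mathbb X\sim\mathbb Y$ holds exactly when there is a measure-preserving bijective isometry $X\to Y$. For probability measures and $q=1$ this is [4, Theorem 5.1(a)]. A common total mass scales out. The value of $q$ is immaterial, by Hölder's inequality and the bounds $|a-b|^q\le|a^q-b^q|\le q\Delta^{q-1}|a-b|$ for $a,b\in[0,\Delta]$. Our proofs do not use this description.

## 3 The Partial Gromov-Wasserstein (PGW) Problem

Fix $\lambda>0$. The *penalty* and the *cost* of $\gamma\in\Gamma_\le(\mu,\nu)$ are
$$P(\gamma)=|\mu|^2+|\nu|^2-2|\gamma|^2,\qquad C(\gamma)=D(\gamma)^p+\lambda P(\gamma),$$
and the PGW problem is
$$PGW^p_{\lambda,q}(\mathbb X,\mathbb Y)=\inf_{\gamma\in\Gamma_\le(\mu,\nu)}C(\gamma).\tag{1}$$
This is the quantity that [8] denotes by $PGW^p_{\lambda,q}$ in its Appendix A, treats in its proof of the metric property, and computes with its solvers. It is also the definition adopted in [9].

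The main theorem of [8] is the following (Proposition 3.4 there, stated formally in Appendix D.1).

**Proposition 3.1.** *For every $\lambda>0$ and $1\le p,q<\infty$, the function $(PGW^p_{\lambda,q})^{1/p}$ is a metric on mm-spaces modulo $\sim$.*

We prove it in Appendix B. On finite spaces with positive weights, the construction is the usual composition of plans, $\gamma=\alpha\,\mathrm{diag}(\nu)^{-1}\beta$. Suppose that $\alpha$ and $\beta$ use fractions $f(y)$ and $g(y)$ of the mass at a middle point $y$. Then $\gamma$ carries the fraction $f(y)g(y)$ of it, and subadditivity of the penalty reduces to
$$\big(1-f(y)f(y')\big)\big(1-g(y)g(y')\big)\ge0.$$

## 4 The Unconstrained Problem

Let $\|\cdot\|$ be the total variation norm of a signed measure, and put $T(\xi,\eta)=\|\xi^{\otimes2}-\eta^{\otimes2}\|$. Bai et al. first introduce PGW through the following instance of the unbalanced problem of [7]:
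$$U(\mathbb X,\mathbb Y)=\inf_{\gamma\in\mathcal M_+(X\times Y)}J(\gamma),\qquad J(\gamma)=D(\gamma)^p+\lambda\big(T(\mu,\gamma_1)+T(\nu,\gamma_2)\big).\tag{2}$$
Since $J=C$ on $\Gamma_\le(\mu,\nu)$, we have $U\le PGW^p_{\lambda,q}$. Equality is asserted in [8, Proposition 3.2], but it fails for every choice of $\lambda,p,q$.

**Example 4.1.** Let $X=Y$ consist of two points at distance $(4\lambda)^{1/(pq)}$, with weights $\mu=(2,4)$ and $\nu=(3,3)$. The diagonal measure with weights $\mu$ gives
$$U(\mathbb X,\mathbb Y)\le\lambda T(\mu,\nu)=(5+1+1+7)\lambda=14\lambda.$$
A partial plan has diagonal mass $s\in[0,5]$ and off-diagonal mass $t\in[0,5]$. Its cost is
$$8\lambda st+\lambda\big(72-2(s+t)^2\big)=\lambda\big(72-2(s-t)^2\big)\ge22\lambda.$$
The step that fails in [8, Appendix B] is the inequality $T(\xi,\eta)\ge T(\xi,\xi\wedge\eta)+T(\eta,\xi\wedge\eta)$. For these weights it would read $14\ge11+11$.

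It is therefore a separate question whether Proposition 3.1 holds with (2) in place of (1). The next result answers it.

**Proposition 4.2.** *Let $\lambda>0$ and $1\le p,q<\infty$. If $p\ge3$, then $U^{1/p}$ is a metric on mm-spaces modulo $\sim$. If $p<3$, then $U^{1/p}$ violates the triangle inequality on finite mm-spaces.*

The proof is in Appendix C. In particular, (1) is the only one of the two formulas for which the theorem of [8] holds over its stated range.

## 5 Summary

The metric property of PGW follows from the gluing formula of the balanced theory and one identity for the mass penalty. The marginal constraints are an essential part of the definition. Without them the value changes, and the triangle inequality survives only for $p\ge3$.

## A Notation and Abbreviations

- $D,P,C,J$: distortion, penalty, cost, and unconstrained cost. Each refers to the two mm-spaces that its argument connects.
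- $f\nu$: the measure with density $f$ with respect to $\nu$.
- $\xi\wedge\eta$: the largest measure dominated by both $\xi$ and $\eta$.
- $a_+=\max\{a,0\}$.

## B Proof of Proposition 3.1: Metric Property of PGW

### B.1 Non-Negativity, Symmetry, and Vanishing

The value (1) is symmetric, and it is finite because $\gamma=0$ is admissible. Every partial plan has $|\gamma|\le\min\{|\mu|,|\nu|\}$, so
$$PGW^p_{\lambda,q}(\mathbb X,\mathbb Y)\ge\lambda\,\big||\mu|^2-|\nu|^2\big|.$$
Hence the value is non-negative, and it is positive when the masses differ.

Suppose $|\mu|=|\nu|=m$, and let $M=\max|d_X^q-d_Y^q|^p$. We complete $\gamma\in\Gamma_\le(\mu,\nu)$ in the usual way (as in [8, Lemma E.1] and [9, Lemma 2.3]):
$$\bar\gamma=\gamma+\frac{(\mu-\gamma_1)\otimes(\nu-\gamma_2)}{m-|\gamma|},$$
with $\bar\gamma=\gamma$ if $|\gamma|=m$. Both factors in the numerator have mass $m-|\gamma|$, so $\bar\gamma\in\Gamma(\mu,\nu)$. The measure $\bar\gamma^{\otimes2}-\gamma^{\otimes2}$ is non-negative and has mass $m^2-|\gamma|^2=P(\gamma)/2$. Therefore $D(\bar\gamma)^p\le D(\gamma)^p+MP(\gamma)/2$. Since also $P=0$ on $\Gamma(\mu,\nu)$, taking infima gives
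$$PGW^p_{\lambda,q}\le GW^p_q\le\max\{1,M/(2\lambda)\}\,PGW^p_{\lambda,q}.$$
Thus $PGW^p_{\lambda,q}(\mathbb X,\mathbb Y)=0$ if and only if $\mathbb X\sim\mathbb Y$.

### B.2 Triangle Inequality – Strategy: Glue the Partial Plans Directly

Let $\alpha\in\Gamma_\le(\mu,\nu)$ and $\beta\in\Gamma_\le(\nu,\sigma)$. Write $\alpha_2=f\nu$ and $\beta_1=g\nu$ with Borel functions $f,g:Y\to[0,1]$. Let $(a_y)$ and $(b_y)$ be the disintegrations of $\alpha$ and $\beta$ over $Y$, and define
$$d\pi(x,y,z)=f(y)g(y)\,da_y(x)\,db_y(z)\,d\nu(y).$$
The $X\times Y$ marginal of $\pi$ is $g\alpha\le\alpha$, and its $Y\times Z$ marginal is $f\beta\le\beta$. Hence its $X\times Z$ marginal $\gamma$ belongs to $\Gamma_\le(\mu,\sigma)$.

**Distortion.** Minkowski's inequality and these two marginal bounds give
$$D(\gamma)\le\|d_X^q-d_Y^q\|_{L^p(\pi^{\otimes2})}+\|d_Y^q-d_Z^q\|_{L^p(\pi^{\otimes2})}\le D(\alpha)+D(\beta).\tag{3}$$

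**Penalty.** The masses of $\alpha,\beta,\gamma$ are the $\nu$-integrals of $f,g,fg$, respectively. Therefore
$$\begin{aligned}P(\alpha)+P(\beta)-P(\gamma)&=2\big(|\nu|^2-|\alpha|^2-|\beta|^2+|\gamma|^2\big)\\&=2\iint\big(1-f(y)f(y')\big)\big(1-g(y)g(y')\big)\,d\nu(y)\,d\nu(y')\ \ge\ 0.\end{aligned}\tag{4}$$

**Conclusion.** By (3) and (4),
$$C(\gamma)^{1/p}\le\Big(\big(D(\alpha)+D(\beta)\big)^p+\lambda P(\alpha)+\lambda P(\beta)\Big)^{1/p}\le C(\alpha)^{1/p}+C(\beta)^{1/p}.$$
The last step is the $\ell^p$ triangle inequality for the vectors $\big(D(\alpha),(\lambda P(\alpha))^{1/p},0\big)$ and $\big(D(\beta),0,(\lambda P(\beta))^{1/p}\big)$.

Taking infima over $\alpha$ and $\beta$ proves the triangle inequality. So $(PGW^p_{\lambda,q})^{1/p}$ is a pseudometric whose zero set is $\sim$, and it induces a metric on the quotient. ∎

## C Proof of Proposition 4.2: The Unconstrained Problem

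### C.1 Failure of the Triangle Inequality for $p<3$

Rescaling the metrics, we may assume $\lambda=1$.

**The spaces.** Fix $n\ge2$ and put $\delta=1/n$. Let $S$ be the disjoint union of four $n$-point sets $S_1,\dots,S_4$. Let $\mu$ and $\nu$ be uniform on each $S_i$, with block masses $(1,1,\delta,\delta)$ and $(\delta,\delta,1,1)$, respectively. The measures $\mu^{\otimes2}$ and $\nu^{\otimes2}$ agree outside $Q=(S_1\cup S_2)^2\cup(S_3\cup S_4)^2$, and
$$T_0:=T(\mu,\nu)=8(1-\delta^2).$$

Choose a symmetric function $c$ on $S^2$ that vanishes on the diagonal and assigns distinct values in $(1,2)$ to the two-element subsets of $S$. Let $e_{ij}$ be the indicator of $(S_i\times S_j)\cup(S_j\times S_i)$. Define $\mathbb X_N=(S,d_X,\mu)$, $\mathbb Y_N=(S,d_Y,\nu)$, and $\mathbb Z_N=(S,d_Z,\nu)$ by
$$d_X^q=Nc,\qquad d_Y^q=d_X^q+\delta^{-1/p}e_{34},\qquad d_Z^q=d_Y^q+\delta^{1/p}e_{12}.$$
For large $N$ all off-diagonal values lie in $[N,2N]$, so $d_X,d_Y,d_Z$ are metrics. The diagonal measures with weights $\mu$ and $\nu$, respectively, give
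$$U(\mathbb X_N,\mathbb Y_N)\le T_0+2\delta,\qquad U(\mathbb Y_N,\mathbb Z_N)\le2\delta^3.\tag{5}$$

**The lower bound.** We claim that
$$\liminf_{N\to\infty}U(\mathbb X_N,\mathbb Z_N)\ge T_0+4\delta.\tag{6}$$
Choose $\gamma^N$ with $J(\gamma^N)\le U(\mathbb X_N,\mathbb Z_N)+1/N$. These costs are bounded, by comparison with the zero measure. The masses $|\gamma^N|$ are then bounded, because $T(\mu,\gamma^N_1)\ge|\gamma^N|^2-|\mu|^2$. Pass to a subsequence that realizes the lower limit and along which $\gamma^N\to\gamma$. The penalty terms converge to those of $\gamma$.

Since $D(\gamma^N)/N\to0$, we have $c(x,x')=c(z,z')$ whenever $(x,z)$ and $(x',z')$ lie in the support of $\gamma$. This support is thus the graph of an injection $\phi$, defined on a subset of $S$, with $\{\phi(x),\phi(x')\}=\{x,x'\}$ for $x\ne x'$.

*Case 1: the support has at most two points.* Each marginal of $\gamma$ is carried by a set whose $\mu$-mass and $\nu$-mass are at most $2\delta$. The penalty is therefore at least $2\big((2+2\delta)^2-4\delta^2\big)=8+16\delta$, which gives (6).

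*Case 2: the support has at least three points.* For distinct $x,x',x''$ in the domain of $\phi$ we have $\phi(x)\in\{x,x'\}\cap\{x,x''\}$, so $\gamma$ is diagonal. Put $w_i=\gamma_1(S_i)$ and $m=\min\{w_1w_3,w_2w_4\}$. Keeping only the diagonal entries of $\gamma^N$, we get
$$\liminf D(\gamma^N)^p\ge2\delta w_1w_2+2\delta^{-1}w_3w_4\ge4\sqrt{w_1w_2w_3w_4}\ge4m.$$
Since $\gamma_1=\gamma_2$, the set $Q$ contributes at least $T_0$ to the penalty of $\gamma$. Choose $(i,j)\in\{(1,3),(2,4)\}$ with $w_iw_j=m$. The blocks $S_i\times S_j$ and $S_j\times S_i$ lie outside $Q$, and each has mass $\delta$ under both $\mu^{\otimes2}$ and $\nu^{\otimes2}$. Together they contribute at least $4|\delta-m|$. As $m+|\delta-m|\ge\delta$, (6) follows.

**Conclusion.** If $U^{1/p}$ satisfied the triangle inequality on finite spaces, (5) and (6) would give
$$(T_0+4\delta)^{1/p}-(T_0+2\delta)^{1/p}\le(2\delta^3)^{1/p}.$$
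Divide by $\delta$ and let $n\to\infty$. The left side tends to $(2/p)8^{1/p-1}>0$. For $p<3$ the right side tends to $0$, a contradiction.

### C.2 Triangle Inequality for $p\ge3$ – Strategy: Glue Along a Harmonic Mean

Let $\alpha\in\mathcal M_+(X\times Y)$ and $\beta\in\mathcal M_+(Y\times Z)$ have disintegrations $(a_y)$ and $(b_y)$ over $Y$. Put $\tau=\alpha_2+\beta_1$, and write $\alpha_2=u\tau$ and $\beta_1=v\tau$. Fix $s,t>0$ with $s+t=1$, and set
$$r=(s/u+t/v)^{-1},\qquad\rho=r\tau,\qquad d\omega(x,y,z)=da_y(x)\,db_y(z)\,d\tau(y),$$
with $r=0$ where $uv=0$. Let $\gamma$ be the $X\times Z$ marginal of $r\omega$. We will show that
$$J(\gamma)\le s^{1-p}J(\alpha)+t^{1-p}J(\beta).\tag{7}$$
This suffices, since the infimum of the right side over $s$ is $\big(J(\alpha)^{1/p}+J(\beta)^{1/p}\big)^p$. Below, a prime on $u,v,r$ denotes evaluation at $y'$.

**Distortion.** Where $rr'>0$, put
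$$\theta=s\Big(\frac{rr'}{uu'}\Big)^{1/(p-1)},\qquad\eta=t\Big(\frac{rr'}{vv'}\Big)^{1/(p-1)}.$$
The map $x\mapsto x^{2/(p-1)}$ is concave because $p\ge3$. Combining this with the arithmetic-geometric mean inequality and $sr/u+tr/v=1$, we obtain
$$\theta+\eta\le\left(s\sqrt{\frac{rr'}{uu'}}+t\sqrt{\frac{rr'}{vv'}}\right)^{2/(p-1)}\le1.$$
By convexity, $(A+B)^p\le\theta^{1-p}A^p+\eta^{1-p}B^p$ for $A,B\ge0$. Hence
$$rr'|d_X^q-d_Z^q|^p\le s^{1-p}uu'|d_X^q-d_Y^q|^p+t^{1-p}vv'|d_Y^q-d_Z^q|^p,$$
which also holds where $rr'=0$. Integrating against $\omega^{\otimes2}$ yields
$$D(\gamma)^p\le s^{1-p}D(\alpha)^p+t^{1-p}D(\beta)^p.\tag{8}$$

**Penalty.** Let $\ell=\min\{uu',vv'\}$ and $L=\max\{uu',vv'\}$. Since $r\le u^sv^t$, we have $rr'\le L$, and so
$$|uu'-rr'|+|rr'-vv'|=|uu'-vv'|+2(\ell-rr')_+.\tag{9}$$
Where $\ell>0$, expanding $(s/u+t/v)(s/u'+t/v')$ gives
$$\frac1{rr'}=\frac s{uu'}+\frac t{vv'}+st\frac{(u-v)(v'-u')}{\ell L}\le\frac1\ell+st\frac{(u-v)(v'-u')}{\ell L}.$$
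Multiplying by $\ell rr'$ and using $rr'\le L$, we find
$$(\ell-rr')_+\le st\,\big[(u-v)(v'-u')\big]_+.\tag{10}$$
This bound is trivial where $\ell=0$.

Put $m_+=\int(u-v)_+\,d\tau$ and $m_-=\int(v-u)_+\,d\tau$. The right side of (10) has $\tau^{\otimes2}$-integral $2st\,m_+m_-$. With $E=\{u>v\}$, we have
$$2m_+m_-\le m_+^2+m_-^2\le\big(\alpha_2(E)^2-\beta_1(E)^2\big)+\big(\beta_1(E^c)^2-\alpha_2(E^c)^2\big)\le T(\alpha_2,\beta_1).$$
Integrating (9) therefore gives
$$T(\alpha_2,\rho)+T(\rho,\beta_1)\le(1+2st)\,T(\alpha_2,\beta_1).$$

The probability kernel $a_y\otimes a_{y'}$ sends $\alpha_2^{\otimes2}-\rho^{\otimes2}$ to $\alpha_1^{\otimes2}-\gamma_1^{\otimes2}$ and does not increase total variation. Thus $T(\alpha_1,\gamma_1)\le T(\alpha_2,\rho)$, and likewise $T(\beta_2,\gamma_2)\le T(\beta_1,\rho)$. The triangle inequality for $T$ now yields
$$T(\mu,\gamma_1)+T(\sigma,\gamma_2)\le T(\mu,\alpha_1)+T(\sigma,\beta_2)+(1+2st)\big(T(\nu,\alpha_2)+T(\nu,\beta_1)\big).\tag{11}$$
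Finally, $1\le1+2st\le(1+t)^2\le s^{-2}\le s^{1-p}$, and symmetrically $1+2st\le t^{1-p}$. Adding $\lambda$ times (11) to (8) proves (7).

### C.3 Non-Negativity, Symmetry, and Vanishing

The function $U$ is symmetric and satisfies $0\le U\le PGW^p_{\lambda,q}$. By Appendix B.1, it remains to show that $U(\mathbb X,\mathbb Y)=0$ implies $PGW^p_{\lambda,q}(\mathbb X,\mathbb Y)=0$.

Suppose $J(\gamma^n)\to0$. Taking total masses and first marginals in $(\gamma_1^n)^{\otimes2}-\mu^{\otimes2}$ shows that $|\gamma^n|\to|\mu|$ and $\big\||\gamma^n|\gamma_1^n-|\mu|\mu\big\|\to0$. Hence $\|\gamma_1^n-\mu\|\to0$; when $\mu=0$, the first limit alone gives this. In the same way, $|\gamma^n|\to|\nu|$ and $\|\gamma_2^n-\nu\|\to0$.

Write $\gamma_1^n\wedge\mu=h_n\gamma_1^n$ and $\gamma_2^n\wedge\nu=k_n\gamma_2^n$ with $0\le h_n,k_n\le1$. Then $\tilde\gamma^n=h_n(x)k_n(y)\gamma^n$ lies in $\Gamma_\le(\mu,\nu)$, and $D(\tilde\gamma^n)\le D(\gamma^n)\to0$. Since $1-h_nk_n\le(1-h_n)+(1-k_n)$,
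$$0\le|\gamma^n|-|\tilde\gamma^n|\le\|\gamma_1^n-\mu\|+\|\gamma_2^n-\nu\|\to0.$$
Thus $P(\tilde\gamma^n)\to0$, and so $C(\tilde\gamma^n)\to0$. ∎
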